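# THE QUERY COMPLEXITY OF LEARNING TO JUMP BETWEEN MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Markov chain Monte Carlo (MCMC) trains a proposal to jump between the modes of a target. We ask how many queries to the target it takes to find a good proposal when the architecture is known to contain one. The modes are given, a query is a density evaluation or a draw from a single mode, and computation is free. In general the cost is exponential. We construct targets on $\mathbb R^d$ whose two strongly log-concave modes are exchanged by a coordinatewise sign flip, so that a $d$-bit involution is always accepted. Yet every training procedure needs $e^{\Omega(d)}$ queries to produce an exact kernel that jumps with constant probability using a constant number of evaluations per step. A bound $\epsilon$ on the reverse Fisher divergence of the proposal controls this difficulty. Suppose that each of $M$ modes satisfies a logarithmic Sobolev inequality with constant $m$, and that an $S$-bit architecture contains a feasible proposal whose transitions between modes have spectral gap $\gamma$. Then $\mathrm{poly}(S,M,1/\gamma)\exp(O(\epsilon/(m\gamma^2)))$ queries find a proposal with gap $\gamma/2$, whatever the dimension and the unknown mode weights. For each fixed $\gamma\le0.9$, we prove a matching lower bound of $\exp(\Omega(\epsilon/m))$.

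## 1 INTRODUCTION

A multimodal distribution can be hard to sample even after its modes have been located. Local Markov chains explore each mode but rarely pass between them, so they do not reveal the weights of the modes. A common remedy is to add direct jumps, either through affine maps (Pompe et al., 2020) or through neural networks (Song et al., 2017; Levy et al., 2018). A Metropolis–Hastings test keeps the target invariant for every value of the parameters (Neklyudov et al., 2020). Whether the chain mixes depends on training.

Anonymous (2027) ask for training objectives that suffice for ergodicity. They constrain the reverse Fisher divergence of the proposal, its coverage of a reference distribution, and its acceptance rate. For targets with $m$-strongly log-concave modes, they prove uniform ergodicity when the reference is accurate and sufficiently tight constraints hold at every state. In particular, the Fisher threshold $\epsilon$ must be below $m$. Their theorem describes a feasible kernel and leaves open whether one can be found. Training can consume many evaluations of the target (He et al., 2025), and for an expensive simulator these evaluations are the main cost.

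We study this cost over all training procedures, with the modes given and computation unrestricted. Checking a given kernel takes polynomially many queries (Lemma 1), and so does training a proposal that ignores the current state (Proposition 1). Our two main results concern proposals that depend on the state.

- **A Fisher constraint makes every finite architecture with tractable densities trainable** (Theorem 1). For a constant spectral gap, the cost is $\exp(O(\epsilon/m))$ times a polynomial in the number of modes and the size of the architecture. The threshold $\epsilon$ may have any size, and the constraint need only hold on average within each mode. The modes need only satisfy logarithmic Sobolev inequalities. No reference distribution, mode weight or normalizing constant is supplied.
- **The exponential dependence is necessary** (Theorem 2 and Corollary 1). This holds already for two strongly log-concave modes that are reflections of each other. Without the constraint, learning an exact kernel with constant cost per step and constant jump probability takes $e^{\Omega(d)}$ queries, whatever objective or architecture is used.

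The Fisher threshold was introduced to adapt a proposal to the shape of a mode. These results show that it also determines the worst-case cost of training, up to a constant in the exponent and polynomial factors.

## 2 BACKGROUND

The letters $c,C$ denote positive absolute constants whose values may change from line to line.

### 2.1 Targets and queries

The state space $\mathcal X\subseteq\mathbb R^d$ is the union of $M\ge2$ known disjoint open sets $U_1,\dots,U_M$, which we call modes. The target is $p\propto\tilde p$, with $\tilde p$ positive and $C^2$ on $\mathcal X$. We write

$$Z_j=\int_{U_j}\tilde p,\qquad p_j=\frac{\tilde p\,\mathbf 1_{U_j}}{Z_j},\qquad w_j=\frac{Z_j}{\sum_iZ_i}.$$

A *learner* is a randomized algorithm that accesses the target through adaptive *queries* of two kinds. An *evaluation* returns the value, gradient and Hessian of $\tilde p$ at a chosen point. A *local draw* returns an independent sample from a chosen $p_j$, and models a run of a local sampler. The learner is not given the $Z_j$.

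### 2.2 Neural proposals

An *architecture* is a family of proposal densities $q_\theta(y|x)$, $\theta\in\Theta$, that does not depend on the target. It has $S\ge1$ bits if $|\Theta|\le2^S$. The Metropolis–Hastings kernel $t_\theta$ accepts a proposal with probability

$$\alpha_\theta(x,y)=\min\left\{1,\frac{\tilde p(y)\,q_\theta(x|y)}{\tilde p(x)\,q_\theta(y|x)}\right\}.$$

The reverse Fisher divergence is $\mathrm F(q\|p)=\mathbb E_q\|\nabla\log q-\nabla\log p\|^2$. It is convex in $q$.

The lower bound allows more general outputs. An *exact kernel* for a family $\mathcal P$ of targets is any randomized transition procedure that may evaluate the target and that leaves $p$ invariant whenever it is run on some $p\in\mathcal P$. Metropolis–Hastings kernels, involutive kernels, and their gradient-based and multiple-try versions are all exact.

For an invariant kernel $t$, define its matrix of transitions between modes by

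$$Q_{ij}=\int p_i(x)\,t(x,U_j)\,dx.$$

If $t$ is reversible, then $Q$ is reversible with respect to $w$. The *mode gap* $\gamma(t)\in[0,2]$ is the second smallest eigenvalue of $I-Q$. The usual spectral gap is $\mathrm{gap}(t)=\inf_f\mathcal E_t(f)/\mathrm{Var}_p(f)$, where $\mathcal E_t(f)=\langle f,(I-t)f\rangle_p$.

## 3 THE COST OF TRAINING NEURAL PROPOSALS

We first identify a quantity that measures mixing and can be checked without the mode weights (Section 3.1). We then bound the cost of optimizing it from above (Sections 3.2 and 3.3) and from below (Section 3.4).

### 3.1 Checking a kernel without the mode weights

For a nonnegative $M\times M$ matrix $Q$, let $\Gamma(Q)$ be the second smallest eigenvalue of the symmetric matrix

$$L_{ii}=\sum_{j\ne i}Q_{ij},\qquad L_{ij}=-\sqrt{Q_{ij}Q_{ji}}\quad(i\neq j).\tag{1}$$

**Lemma 1.** *If $Q$ comes from a reversible kernel $t$, then $\Gamma(Q)=\gamma(t)$. If two nonnegative matrices $Q,Q'$ have off-diagonal row sums at most 2 and $\max_i\sum_{j\ne i}|Q_{ij}-Q'_{ij}|\le\Delta\le1$, then $|\Gamma(Q)-\Gamma(Q')|\le4\sqrt\Delta$.*

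The mode gap can therefore be estimated to accuracy $\zeta$ from $\mathrm{poly}(M,1/\zeta)$ single steps started at local draws, however unequal the weights are. Once local moves are added, it also controls the whole chain. The next lemma is a standard decomposition bound, in the spirit of Madras & Randall (2002).

**Lemma 2.** *Every reversible $t$ has $\mathrm{gap}(t)\le\gamma(t)$. If $t_{\rm loc}$ is reversible, never changes mode, and has spectral gap at least $g\in(0,1]$ within each mode, then $\mathrm{gap}\big(\frac12(t+t_{\rm loc})\big)\ge g\,\gamma(t)/12$.*

### 3.2 Proposals that ignore the current state

An independence sampler is uniformly ergodic exactly when its proposal dominates a positive multiple of $p$ (Mengersen & Tweedie, 1996). In this case, which includes normalizing flows used as independent proposals, the Occam argument of Blumer et al. (1987) applies directly.

**Proposition 1.** *Suppose that an $S$-bit architecture consists of proposals $q_\theta(y)$, and that one of them satisfies $q_\theta\ge\gamma p$. Then $O(MS)$ queries find, with probability at least $3/4$, a parameter with $\gamma(t_\theta)\ge\gamma/2$.*

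### 3.3 Proposals under a Fisher constraint

For proposals that depend on the state, we make the following assumptions.

- **B1 (Architecture)** The architecture has $S$ bits. Each $q_\theta(\cdot|x)$ is a positive $C^1$ density on $\mathcal X$ that the learner can compute and sample.
- **B2 (Local log-Sobolev inequality)** For every $j$ and every positive $C^1$ density $\nu$ on $U_j$, we have $\mathrm{KL}(\nu\|p_j)\le\mathrm F(\nu\|p_j)/(2m)$.
- **B3 (A good feasible proposal exists)** For given $\epsilon>0$ and $\gamma\in(0,1]$, some $\theta^\star\in\Theta$ satisfies

$$\gamma(t_{\theta^\star})\ge\gamma,\qquad\mathbb E_{x\sim p_i}\,\mathrm F\big(q_{\theta^\star}(\cdot|x)\,\|\,p\big)\le\epsilon\quad\text{for all }i.$$

By the Bakry–Émery criterion, B2 holds when each $U_j$ is convex and $-\nabla^2\log p\succeq mI$ on it (Bakry et al., 2014). Only $\theta^\star$ has to be feasible, and the learner is not told which parameters are.

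**Theorem 1.** *Under B1–B3, the algorithm of Section 4, given $\epsilon/m$ and $\gamma$, makes at most*

$$C\,(SM/\gamma)^C\exp\!\Big(\frac{C\epsilon}{m\gamma^2}\Big)$$

*queries and uses no derivatives of the target. With probability at least $3/4$, it returns $\theta$ with $\gamma(t_\theta)\ge\gamma/2$. In that case $\frac12(t_\theta+t_{\rm loc})$ has spectral gap at least $g\gamma/24$ for every $t_{\rm loc}$ as in Lemma 2.*

The results of Sections 3.1–3.3 are proved in Appendix A.

### 3.4 The lower bound

In the next theorem, $U_1$ and $U_2$ are translates of one convex set. We write a state as $(i,x)$, where $x$ is its position relative to the center of $U_i$.

**Theorem 2.** *Let $n\ge C$ and $r\ge1$ be integers, and put $d=nr$ and $m=n/2$. There is a finite family $\mathcal P$ of targets on $U_1\cup U_2\subset\mathbb R^d$, each $m$-strongly log-concave on both modes, and a distribution on a subfamily $\mathcal P_0$, with the following properties.*

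**(a) A sign flip is a perfect jump.** *For each $p\in\mathcal P_0$ there is a diagonal sign matrix $D$ such that the involution $(i,x)\mapsto(3-i,Dx)$ preserves $p$. In particular, $w_1=w_2=1/2$.*

**(b) A Fisher-constrained jump exists.** *One architecture satisfying B1, with $S\le n$, contains for each $p\in\mathcal P_0$ a parameter $\theta$ such that $\gamma(t_\theta)\ge0.9$ and $\mathrm F(q_\theta(\cdot|x)\|p)\le Cr^3nm$ at every state $x$.*

**(c) No comparable jump can be learned.** *Suppose a learner makes at most $N$ queries and outputs a kernel, of any form or size, that is exact for $\mathcal P$ and uses at most $T\ge1$ evaluations per step. Averaged over the target in $\mathcal P_0$ and over training, its jump probability satisfies*

$$\mathbb E\,Q_{12}\le Ce^{-cr/T}+Cr(N+T)^2e^{-cn}.\tag{2}$$

**Corollary 1.** *In each statement, $c'>0$ depends only on the quantities held fixed.*

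1. *Fix $T$ and $\zeta\in(0,1)$. For infinitely many $d$, there is a family as in Theorem 2 on which a learner as in (c) needs $e^{c'd}$ queries to reach $\mathbb EQ_{12}\ge\zeta$.*
2. *Fix $T$. For infinitely many $d$, there is such a family on which every such learner with at most $e^{c'\sqrt d}$ queries has $\mathbb EQ_{12}\le e^{-c'\sqrt d}$.*
3. *Fix $\gamma\in(0,0.9]$. For every sufficiently large $\epsilon/m$, any learner with the guarantee of Theorem 1 needs $\exp(c'\epsilon/m)$ queries on some instance with two strongly log-concave modes and $S,d=O(\epsilon/m)$.*

The targets are described in Section 6, and the proofs are in Appendix B. There are only $2^d$ sign flips, so the first statement says that training can improve on exhaustive search by at most a constant factor in the exponent.

## 4 ALGORITHM

**Training.** Simulating every parameter would cost $2^S$ queries. The algorithm instead scores all parameters on one pool of independent pairs of states. The Fisher constraint ensures that such pairs represent most transitions of $\theta^\star$. The scores depend on the unknown $Z_j$, but they do so monotonically. When a simulation contradicts a score, it therefore bounds some $Z_j$ from above and rules out many candidates at once.

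Set

$$\delta=\frac{\gamma^2}{5000},\qquad h=\frac\delta M,\qquad B=\exp\Big(1+\frac{\epsilon}{2m\delta}\Big).$$

Let $P^1_{ij}(\theta)$ be the probability that a step from $x\sim p_i$ proposes a point of $U_j$ and accepts it. Let $P^0_{ij}(\theta)$ be the probability that it proposes such a point and rejects it. *Row $i$* of this table consists of the $2M$ entries $P^s_{ij}$, which sum to one. For $i\ne j$ we have $Q_{ij}=P^1_{ij}$.

The pool contains $N_0=\lceil CB(S+\log M)/h^2\rceil$ independent evaluated pairs $(x,y)\sim p_i\otimes p_j$ for each $(i,j)$. With $\alpha^1_\theta=\alpha_\theta$ and $\alpha^0_\theta=1-\alpha_\theta$, a guess $z\ge0$ for $Z_j$ gives the score

$$\widehat P^s_{ij}(\theta,z)=\frac1{N_0}\sum_{(x,y)}\min\Big\{\frac{z\,q_\theta(y|x)}{\tilde p(y)},B\Big\}\,\alpha^s_\theta(x,y).\tag{3}$$

This is continuous and nondecreasing in $z$.

A *candidate* is a pair $(\theta,R)$, where $R=(R^s_{ij})$ is a table with entries in $h\mathbb Z\cap[0,2]$, row sums in $[1-5\delta,2]$, and $\Gamma(R^1)\ge3\gamma/4$. Let $\mathcal C$ be the set of candidates. The mass that a candidate requires of mode $j$ is

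$$z_j(\theta,R)=\min\big\{z\ge0:\ \widehat P^s_{ij}(\theta,z)\ge R^s_{ij}\text{ for all }i,s\big\},$$

with $\min\emptyset=\infty$.

**Algorithm 1** (training by elimination)

1. Draw and evaluate the pool. Mark all candidates as alive.
2. For at most $k_0=\lceil4M(\log|\mathcal C|+3)\rceil$ rounds, while some candidate is alive:
   - Choose an alive candidate $(\theta,R)$ uniformly at random.
   - Simulate $\lceil C\log(k_0M)/h^2\rceil$ independent steps of $t_\theta$ from each $p_i$. Let $\bar P$ be the table of observed frequencies.
   - If $R^s_{ij}\le\bar P^s_{ij}+2h$ for all entries, return $\theta$.
   - Otherwise take an index $j$ of a violated entry. Delete every candidate $(\theta',R')$ with $z_j(\theta',R')\ge z_j(\theta,R)$.
3. If nothing was returned, report failure.

**Inference.** The pool is discarded. The returned kernel is a member of the original architecture and needs one new evaluation per step.

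## 5 RELATED WORK

**Classical samplers.** Exponential lower bounds for multimodal sampling are known when a mode can be hidden (Ge et al., 2018). Our hard targets have known modes, known weights and identical Laplace approximations. Positive results use samples from the whole target (Koehler et al., 2024), or warm start points together with conditions on tilted versions of the modes (Lee & Santana-Gijzen, 2025). JAMS (Pompe et al., 2020) jumps through affine maps. Theorem 2 shows that an exact affine correspondence can exist and still take exponentially many queries to find.

**Learned samplers.** Cannella & Tarokh (2022) study the design of objectives for proposals, and Hu (2026) gives spectral-gap certificates for trained transport samplers. Closest to our work is Anonymous (2027). We take from them the Fisher constraint, and the device of splitting it over the modes before applying a local log-Sobolev inequality. They prove convergence of the learned kernel alone from every state. Our guarantee concerns the mode gap and the spectral gap after adding local moves. We know of no earlier matching bounds on the number of queries needed to train a state-dependent jump.

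**Techniques.** The exponential dependence of importance sampling on relative entropy is due to Chatterjee & Diaconis (2018); see Block & Shetty (2026) for general divergences. Our elimination step is a randomized relative of the halving algorithm (Littlestone, 1988). The lower bound uses the collision argument for hidden shifts (Simon, 1997). Convex sets with many random or code-indexed faces appear in Nazarov (2003), Klivans et al. (2008) and Goyal & Rademacher (2009). Changing a normalizing constant by biasing independent cells is an idea of Ge et al. (2020). Our construction places a hidden shift over $e^{\Omega(n)}$ elements inside an $n$-dimensional log-concave density, and realizes the shift with a proposal whose Fisher divergence is only $O(nm)$.

## 6 HARD TARGETS

### 6.1 One block

Let $\mu$ be the probability measure with density proportional to $e^{-n\|x\|^2/4}$ on the open unit ball of $\mathbb R^n$. Let $\varphi(y)=\big(n(y-\tfrac12)\big)_+^3$, which is convex and $C^2$.

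**Lemma 3.** *There is an absolute integer $\Lambda$ with the following property. For all large $n$, there are a group $H$ of diagonal sign matrices with $|H|\ge e^{cn}$, and a set $\mathcal A$ of $W\ge e^{n/16}$ unit vectors on which $H$ acts freely, such that*

$$K=\Big\{x:\ \|x\|<1,\ \sum_{a\in\mathcal A}\varphi(a\cdot x+1/n)<\Lambda\Big\}\quad\text{and}\quad\pi=\mu(\cdot\,|K)$$

*satisfy*

$$\pi\big(a\cdot x>\tfrac12\big)\le\frac4W\ \text{ for each }a\in\mathcal A,\qquad\pi\Big(\max_{a\in\mathcal A}a\cdot x>\tfrac12+\tfrac1n\Big)\ge c.\tag{4}$$

The set $K$ is open, convex and $H$-invariant. All these objects are known to the learner. The unknown part of a block is a table of bits $J\in\{0,1\}^{\mathcal A}$, which defines

$$u_J(x)=\sum_aJ(a)\,\varphi(a\cdot x),\qquad z(J)=\mathbb E_\pi e^{-u_J},\qquad\pi_J=\pi e^{-u_J}/z(J).$$

Call $a$ *active* at $x$ if $v_a=n(a\cdot x-\frac12)\ge0$. On $K$ we have $\sum_{a\text{ active}}(1+v_a)^3<\Lambda$. Hence fewer than $\Lambda$ directions are active at any point, and

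$$0\le u_J\le\Lambda,\qquad\|\nabla u_J\|\le3\Lambda n,\qquad\sum_{a:\,v_a>0}\frac{\varphi'(a\cdot x)^2}{\varphi(a\cdot x)}\le9\Lambda n^2.\tag{5}$$

In a neighborhood of $x$, the function $u_J$ depends only on the bits of the directions active at $x$.

### 6.2 Two modes

Let $U_1,U_2$ be disjoint translates of $K^r$. For tables $J_{i\ell}$ with $i\in\{1,2\}$ and $\ell\le r$, set

$$\tilde p(i,x)=\prod_{\ell=1}^r\pi(x_\ell)\,e^{-u_{J_{i\ell}}(x_\ell)},\qquad\text{so that}\qquad Z_i=\prod_\ell z(J_{i\ell}).$$

These targets form $\mathcal P$. They are $n/2$-strongly log-concave on each mode because $u_J$ is convex.

To draw a target from $\mathcal P_0$, choose the tables $J_{1\ell}$ and an element $D\in H$ independently and uniformly, and put

$$J_{2\ell}(a)=J_{1\ell}(Da).\tag{6}$$

Then $u_{J_{2\ell}}(Dx)=u_{J_{1\ell}}(x)$. Letting $D$ act on every block proves Theorem 2(a).

A query reveals only a few bits in each block. The learner gains information about $D$ only when it reads two bits that (6) identifies. A proposal that knows $D$ can succeed without knowing any bits, by carrying a noisy record of the active directions from one mode to the other.

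## 7 CONCLUSION

With known modes and local draws, the mode gap of a reversible kernel is cheap to check, but a kernel with a large mode gap can be exponentially costly to find. Under B1–B3 and for fixed $\gamma\le0.9$, the worst-case cost is $\exp(\Theta(\epsilon/m))$, up to polynomial factors in $S$ and $M$.

The results have three limits. Algorithm 1 saves queries but enumerates the architecture, so it is not computationally efficient. The lower bound concerns exact kernels with few evaluations per step: well-rounded log-concave modes can still be sampled and weighed at a cost polynomial in $d$ (Lovász & Vempala, 2006). Finally, we have not determined the constant in the exponent or its dependence on $\gamma$.

## A FISHER-CONSTRAINED ARCHITECTURES CAN BE TRAINED

**Proof of Lemma 1.** Reversibility gives $\sqrt{w_i/w_j}\,Q_{ij}=\sqrt{Q_{ij}Q_{ji}}$. The matrix (1) is therefore similar to $I-Q$, which proves the first claim.

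For the second, let $E_{ij}=|Q_{ij}-Q'_{ij}|$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,

$$|L_{ij}-L'_{ij}|\le\sqrt{E_{ij}Q_{ji}}+\sqrt{Q'_{ij}E_{ji}}\qquad(i\ne j).$$

For unit vectors $f,f'$, Cauchy–Schwarz gives

$$\sum_{i\ne j}|f_i||f'_j|\sqrt{E_{ij}Q_{ji}}\le\Big(\sum_{i\ne j}f_i^2E_{ij}\Big)^{1/2}\Big(\sum_{i\ne j}f_j'^2Q_{ji}\Big)^{1/2}\le\sqrt{2\Delta}.$$

The other term obeys the same bound, and the diagonal entries differ by at most $\Delta$. Thus $\|L-L'\|_{\rm op}\le\Delta+2\sqrt{2\Delta}\le4\sqrt\Delta$. Weyl's inequality concludes. □

**Proof of Lemma 2.** Restricting the infimum to functions that are constant on each mode gives $\mathrm{gap}(t)\le\gamma(t)$.

For the second claim, assume $\gamma(t)>0$ and write $f=\bar f+f^\circ$, where $\bar f=\mathbb E_{p_j}f$ on $U_j$. Then $\mathcal E_{t_{\rm loc}}(f)\ge g\|f^\circ\|^2$, and

$$\gamma(t)\mathrm{Var}(\bar f)\le\mathcal E_t(\bar f)\le2\mathcal E_t(f)+2\mathcal E_t(f^\circ)\le2\mathcal E_t(f)+4\|f^\circ\|^2.$$

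Since $\gamma(t)\le2$ and $g\le1$,

$$\mathrm{Var}(f)=\mathrm{Var}(\bar f)+\|f^\circ\|^2\le\frac6{g\gamma(t)}\big(\mathcal E_t(f)+\mathcal E_{t_{\rm loc}}(f)\big).\qquad\square$$

**Proof of Proposition 1.** Draw and evaluate $\lceil3S\rceil+9$ points from each mode. Choose $\theta$ to maximize the minimum of $q_\theta/\tilde p$ over these points. Then $q_\theta\ge\gamma p$ at all of them.

The probability that this happens for some parameter with $\max_jp_j(q_\theta<\gamma p)>1/4$ is at most $2^S(3/4)^{3S+9}<1/4$. Outside this event, the set $G=\{q_\theta\ge\gamma p\}$ has mass at least $3/4$ in each mode. For $x,y\in G$ we have $p(x)q_\theta(y)\alpha_\theta(x,y)\ge\gamma p(x)p(y)$. Hence $Q_{ij}\ge\frac9{16}\gamma w_j$ for $i\ne j$, and comparing Dirichlet forms gives $\gamma(t_\theta)\ge9\gamma/16$. □

**Proof of Theorem 1.**

*Step 1: a feasible proposal rarely exceeds the truncation level.* Fix $x$ and write $q=q_{\theta^\star}(\cdot|x)$. Let $\bar q_j$ be its normalized restriction to $U_j$, and let $\rho_j=\bar q_j/p_j$. The function $\rho\log\rho-\rho+1$ is nonnegative, so

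$$\mathrm{KL}(\bar q_j\|p_j)=\mathbb E_{p_j}[\rho_j\log\rho_j-\rho_j+1]\ge(\log B-1)\,\bar q_j(\rho_j>B).$$

Normalization does not change a score, so $\sum_jq(U_j)\mathrm F(\bar q_j\|p_j)=\mathrm F(q\|p)$. Moreover, $q>Bp_j$ implies $\rho_j>B$. Applying B2 and averaging over $x\sim p_i$ gives

$$\sum_j\Pr\big(y\in U_j,\ q_{\theta^\star}(y|x)>Bp_j(y)\big)\le\frac{\epsilon}{2m(\log B-1)}=\delta,\tag{7}$$

where $y\sim q_{\theta^\star}(\cdot|x)$.

*Step 2: the scores concentrate at the true masses.* At $z=Z_j$, the mean of (3) is

$$\int_{U_i}\int_{U_j}p_i(x)\min\{q_\theta(y|x),Bp_j(y)\}\,\alpha^s_\theta(x,y)\,dy\,dx\le P^s_{ij}(\theta).$$

For $\theta^\star$, these means sum to at least $1-\delta$ in each row, by (7). Each summand in (3) lies in $[0,B]$ and has mean at most one, so its variance is at most $B$. Bernstein's inequality and a union bound show that, with probability at least $0.9$, all of the at most $2M^22^S$ scores are within $h$ of their means. In particular,

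$$\widehat P^s_{ij}(\theta,Z_j)\le P^s_{ij}(\theta)+h\qquad\text{for all }\theta,i,j,s.\tag{8}$$

By Hoeffding's inequality, with probability at least $0.9$ every simulated frequency in every round is within $h$ of its mean. Steps 3–5 assume both events.

*Step 3: a one-sided comparison of tables suffices.* Suppose $R$ has row sums in $[1-5\delta,2]$ and $R\le P(\theta)+3h$ entrywise. In each row,

$$\sum|R-P|=\sum(P-R)+2\sum(R-P)_+\le5\delta+12Mh=17\delta.$$

Lemma 1 then gives

$$|\Gamma(R^1)-\gamma(t_\theta)|\le4\sqrt{17\delta}\le\gamma/4.\tag{9}$$

*Step 4: any returned parameter is good.* A candidate that passes the test has $R\le\bar P+2h\le P(\theta)+3h$. By (9), $\gamma(t_\theta)\ge3\gamma/4-\gamma/4=\gamma/2$.

*Step 5: one candidate is never deleted.* Obtain $R^\star$ by rounding each $\widehat P^s_{ij}(\theta^\star,Z_j)$ down to a multiple of $h$. Its row sums are at least $1-\delta-4Mh=1-5\delta$. By (8), $R^\star\le P(\theta^\star)+h$, so its entries and row sums are at most 2. Now (9) gives $\Gamma((R^\star)^1)\ge3\gamma/4$. Thus $(\theta^\star,R^\star)$ is a candidate, and $z_j(\theta^\star,R^\star)\le Z_j$ for every $j$.

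If a candidate $(\theta,R)$ fails at an entry $(i,j,s)$, then

$$R^s_{ij}>\bar P^s_{ij}+2h\ge P^s_{ij}(\theta)+h\ge\widehat P^s_{ij}(\theta,Z_j).$$

Monotonicity gives $z_j(\theta,R)>Z_j$. The deletion therefore spares $(\theta^\star,R^\star)$.

*Step 6: the algorithm stops.* Suppose $\nu$ candidates are alive. Call a candidate *$j$-extreme* if at most $\nu/(2M)$ alive candidates have a value of $z_j$ at least as large as its own. There are at most $\nu/(2M)$ such candidates, as one sees from the $j$-extreme candidate with the smallest $z_j$.

With probability at least $1/2$, the chosen candidate is not $j$-extreme for any $j$. The round then either returns or deletes at least $\nu/(2M)$ candidates. Count the number of alive candidates as zero after a return. Its expectation shrinks by a factor $1-1/(4M)$ in each round, so after $k_0$ rounds it is at most $e^{-3}$. This calculation does not use the events of Step 2.

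On those events, Step 5 shows that the count is zero only after a return. The total probability of failure is at most $0.1+0.1+e^{-3}<1/4$.

*Step 7: count the queries.* We have $\log|\mathcal C|\le S+2M^2\log(1+2/h)$. The pool uses $4M^2N_0$ queries, and the simulations use $O(k_0M\log(k_0M)/h^2)$. This gives the stated bound. The final assertion follows from Lemma 2. □

## B REFLECTED MODES ARE HARD TO MATCH

We use four classical facts.

- Under an $m$-strongly log-concave law on a convex set, a 1-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-my^2/2}$ (Bakry et al., 2014).
- Under the uniform law on the unit sphere of $\mathbb R^n$, the corresponding bound is $2e^{-cny^2}$ (Bakry et al., 2014).
- A coordinate of a log-concave random vector has a log-concave tail function (Prékopa, 1973).
- For large $n$, there is a binary linear code of length $n$, dimension at least $n/10$, and minimum distance at least $n/4$ (Varshamov, 1957).

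### B.1 Proof of Lemma 3

*Step 1: the tail of one coordinate.* Let $X\sim\mu$, $G(y)=\Pr(X_1>y)$ and $g_0=G(1/2)$. We have $G(0)=1/2$ and $G(y)\le e^{-ny^2/4}$ for $y\ge0$. The part of the unit ball where $x_1>3/4$ contains a ball of radius $1/8$, so $G(3/4)\ge8^{-n}e^{-n/4}\ge e^{-3n}$.

The function $-\log G$ is convex and nondecreasing. For large $n$, its slope is therefore at least $n/32$ on $[1/4,1)$ and at most $36n$ on $[0,2/3]$. With $y_1=\frac12+\frac1n$, this gives

$$G(y_1)\ge cg_0,\qquad G(\tfrac12+\tfrac vn)\le Ce^{-cv}g_0\quad(v\ge-1).\tag{10}$$

*Step 2: independent directions.* Rescaling the ball shows that $\Pr(\|X\|\le\rho)\le\rho^ne^{n(1-\rho^2)/4}$. At $\rho=1-2/n$, this is at most $e^{-1}<1/2$. Let $a$ be uniform on the sphere and independent of $X$. Then $\|X\|a_1$ has the law of $X_1$. For every $x$ in the unit ball, it follows that

$$\Pr_a(a\cdot x>y_1)\le\Pr(a_1>y_1)\le2G(y_1-2/n)\le Cg_0.\tag{11}$$

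*Step 3: directions in the same orbit.* Let $D$ flip at least $n/4$ coordinates, and put $\Pi=(I+D)/2$. Then $\mathbb E\|\Pi a\|\le\sqrt{3/4}$, so $\Pr(\|\Pi a\|>0.95)\le2e^{-cn}$. If both $a\cdot X$ and $Da\cdot X$ exceed $y_1$, then so does $\Pi a\cdot X$. Rotation invariance and (10) give

$$\Pr(a\cdot X>y_1,\ Da\cdot X>y_1)\le G(0.52)+2e^{-cn}g_0\le Ce^{-c_1n}g_0\tag{12}$$

for an absolute constant $c_1\in(0,1/16]$.

*Step 4: choose the directions.* A subcode of the code above gives a group $H$ with $e^{c_1n}/2\le|H|\le e^{c_1n}$, whose elements other than $I$ flip at least $n/4$ coordinates. Note that $|H|g_0\le1$. Let $\mathcal A$ be the union of the $H$-orbits of $\lceil1/(|H|g_0)\rceil$ independent uniform unit vectors. Almost surely the action is free and the orbits are disjoint. Then $1\le Wg_0\le2$, and in particular $W\ge e^{n/16}$.

Let $\Xi(x)=\#\{a\in\mathcal A:a\cdot x>y_1\}$. For every such realization of $\mathcal A$, we have $\mathbb E_\mu\Xi=WG(y_1)\ge c$. Splitting ordered pairs into equal directions, different orbits, and distinct directions in one orbit, (11) and (12) give

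$$\mathbb E_{\mathcal A}\mathbb E_\mu\Xi^2\le Wg_0+CW^2g_0^2+CW|H|e^{-c_1n}g_0\le C.$$

Fix a realization with $\mathbb E_\mu\Xi^2\le C$. By Cauchy–Schwarz, $\mu(\Xi\ge1)\ge c_2$ for an absolute constant $c_2\in(0,1]$.

*Step 5: restrict to $K$.* By (10),

$$\mathbb E_\mu\sum_a\varphi(a\cdot X+1/n)=W\int_0^\infty3v^2\,G\Big(\frac12+\frac{v-1}n\Big)dv\le C.$$

By Markov's inequality, a large absolute $\Lambda$ gives $\mu(K)\ge1-c_2/2$. Hence $\pi(\Xi\ge1)\ge c_2/2$ and $\pi(a\cdot x>1/2)\le2g_0\le4/W$. □

### B.2 Proof of Theorem 2(b)

*Step 1: a noisy record of the active directions.* Work in one block, and let $k\ge2$ be an integer. Given $x\sim\pi$, draw independent counts

$$A_a\sim\mathrm{Binomial}\big(k,b_a(x)\big),\qquad b_a(x)=\frac{\varphi(a\cdot x)}{2\Lambda}\le\frac12.$$

The record $A=(A_a)_a$ takes finitely many values. Let $\pi^A$ be the conditional law of $x$ given $A$, and put $I(A)=\mathrm F(\pi^A\|\pi)$. The score of $\pi^A$ relative to $\pi$ is $\nabla_x\log\Pr(A|x)$. Conditional independence and (5) give

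$$\mathbb E\,I(A)=\mathbb E_\pi\sum_{a:\,b_a>0}\frac{k\|\nabla b_a\|^2}{b_a(1-b_a)}\le9kn^2.$$

*Step 2: erase expensive records.* Replace $A$ by a symbol $*$ if $I(A)>9k^2n^2$, or if an independent coin with success probability $1/k$ succeeds. Call the result $A'$. Then $1/k\le\Pr(A'=*)\le2/k$.

The conditional law of $x$ given an unerased record is unchanged. Its conditional law given $*$ is a mixture of the $\pi^A$ with weights at most $k\Pr(A)$. By convexity, every conditional law given $A'$ has Fisher divergence at most $9k^2n^2$ from $\pi$.

Define a kernel $\kappa$ by drawing $A'$ given $x$, and then drawing $x'$ from the conditional law given $A'$. It is reversible for $\pi$ and does not depend on any table $J$. Its density is $C^1$, and the erasure coin makes it positive. Since $H$ preserves $\pi$ and permutes the directions, $\kappa(Dx,Dx')=\kappa(x,x')$ for all $D\in H$. Convexity and (5) give, for every $x$ and $J$,

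$$\mathrm F\big(\kappa(x,\cdot)\,\|\,\pi_J\big)\le18k^2n^2+18\Lambda^2n^2.\tag{13}$$

*Step 3: the kernel nearly preserves every $u_J$.* Write $u=u_J$ and $\hat u=(2\Lambda/k)\sum_aJ(a)A_a$. Given $x$, this estimator has mean $u(x)$ and variance at most $2\Lambda^2/k$. When $x\sim\pi$, the pairs $(x,A')$ and $(x',A')$ have the same law. Comparing both $u(x)$ and $u(x')$ with $\hat u$ on unerased records, the difference $\Delta=u(x')-u(x)$ satisfies

$$\mathbb E\Delta^2\le8\Lambda^2/k+\Lambda^2\Pr(A'=*)\le10\Lambda^2/k.$$

Since $\pi_J\le e^\Lambda\pi$, the second moment is also at most $C/k$ when $x\sim\pi_J$. In that case reversibility gives

$$\mathbb E_{x\sim\pi_J}\Delta=\frac1{2z(J)}\,\mathbb E_{x\sim\pi}\big[(e^{-u(x)}-e^{-u(x')})\Delta\big]\in[0,C/k].$$

*Step 4: the architecture.* Take $\Theta=H$. From $(i,x)$, the proposal with parameter $D$ does each of the following with probability $1/2$:

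- It proposes $(i,y)$ with $y\sim\pi^{\otimes r}$.
- It draws $x'_\ell\sim\kappa(x_\ell,\cdot)$ independently over the blocks and proposes $(3-i,Dx')$.

This satisfies B1 with $S\le n$. Fisher divergence adds over independent blocks, so by (5) and (13) it is at most $Crk^2n^2$ at every state.

Now let $D$ be the element in (6). By the reversibility and symmetry of $\kappa$, a jump from mode 1 is accepted with probability $\min\{1,\exp(-\sum_\ell\Delta_\ell)\}$, where $\Delta_\ell=u_{J_{1\ell}}(x'_\ell)-u_{J_{1\ell}}(x_\ell)$. Under $p_1$ the $\Delta_\ell$ are independent. Step 3 gives

$$\mathbb E\Big|\sum_\ell\Delta_\ell\Big|\le\frac{Cr}k+\sqrt{\frac{Cr}k}\le0.1$$

when $k$ is a large constant multiple of $r$. Thus $Q_{12}\ge0.45$ and $\gamma(t_D)=2Q_{12}\ge0.9$. The Fisher bound becomes $Cr^3nm$. □

### B.3 Proof of Theorem 2(c)

Consider the experiment that runs the learner, draws a state from $p_1$, and applies one step of the returned kernel. The probability that it ends in $U_2$ is $\mathbb EQ_{12}$.

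*Step 1: queries read few bits.* An evaluation can be answered by reading at most $\Lambda$ bits from each table of the relevant mode. A local draw can be generated block by block, by proposing from $\pi$ and accepting with probability $e^{-u_J}\ge e^{-\Lambda}$. Each trial reads at most $\Lambda$ bits, and the number of trials has bounded second moment. Let $N_{i\ell}$ be the number of bits of $J_{i\ell}$ read during the experiment. Minkowski's inequality gives, for every target in $\mathcal P$,

$$\mathbb EN_{i\ell}^2\le C(N+T)^2.\tag{14}$$

*Step 2: the two modes look independent.* Compare the distribution (6) with the *independent model*, in which all $2r$ tables are independent and uniform, and an unused $D\in H$ is drawn uniformly. In both models, each newly read bit is a fresh fair coin until the experiment asks for both $J_{1\ell}(Da)$ and $J_{2\ell}(a)$, for some $\ell$ and $a$. Couple the two experiments up to that time.

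In the independent model, $D$ is independent of the positions read. Because the action is free, a given pair of positions is matched by at most one element of $H$. The probabilities of ending in $U_2$ under the two models therefore differ by at most

$$\frac1{|H|}\sum_\ell\mathbb E[N_{1\ell}N_{2\ell}]\le Cr(N+T)^2e^{-cn}.\tag{15}$$

From now on we work in the independent model. We may assume $r\le W^{1/4}$, since otherwise (2) is trivial for suitable constants.

*Step 3: biasing the bits lowers the mass.* Let $\bar z_\beta$ be the mean of $z(J)$ when the bits are independent and equal one with probability $(1+\beta)/2$. Such a table is obtained from a uniform one by turning each zero into a one with probability $\beta$. This can only increase $u_J$.

On the second event in (4), fix for each $x$ a direction with $\varphi(a\cdot x)\ge1$. Its bit changes with probability $\beta/2$, and then $e^{-u_J(x)}$ falls by at least $e^{-\Lambda}(1-e^{-1})$. Hence

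$$\bar z_\beta\le\bar z_0-c\beta,\qquad e^{-\Lambda}\le\bar z_0\le1.\tag{16}$$

*Step 4: training fixes too few bits to prevent this.* By (4), changing one bit changes $z(J)$ by at most $4/W$. The Efron–Stein inequality gives $\mathrm{Var}\,z(J)\le C/W$ for a uniform table.

Let $\mathcal G$ be the event that, for every $\ell$, we have $z(J_{1\ell})\ge\bar z_0-W^{-1/4}$ and training reads at most $W^{3/4}$ bits of $J_{2\ell}$. Chebyshev's inequality and (14) give

$$\Pr(\mathcal G^c)\le Cr(N+T)^2W^{-1/2}.\tag{17}$$

Condition on the tables of mode 1 and on the whole training run, including the bits read by rejection sampling, and suppose that $\mathcal G$ holds. The kernel is now fixed, and the unread bits of mode 2 are independent fair coins. Let $\Pr_\beta$ be the law of the rest of the experiment when these unread bits instead equal one with probability $(1+\beta)/2$.

Exactness gives $w_1Q_{12}\le w_2$ for every completion of the tables. Independence over the blocks and (16) then yield

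$$\Pr\nolimits_\beta(\text{jump})\le\frac{\mathbb E_\beta Z_2}{Z_1}\le\Big(\frac{\bar z_\beta+4W^{-1/4}}{\bar z_0-W^{-1/4}}\Big)^r\le Ce^{-c\beta r}.\tag{18}$$

*Step 5: one step can barely detect the bias.* The step reads at most $\Lambda rT$ of the unread bits. The likelihood ratio of a fair bit with respect to a biased bit has second moment $1/(1-\beta^2)$ under the biased law. Successive conditioning bounds the second moment of the likelihood ratio of all the bits read by $(1-\beta^2)^{-\Lambda rT}$. For $\beta\le1/2$, Cauchy–Schwarz and (18) give

$$\Pr\nolimits_0(\text{jump})\le\Pr\nolimits_\beta(\text{jump})^{1/2}(1-\beta^2)^{-\Lambda rT/2}\le C\exp(-c\beta r+\Lambda rT\beta^2).$$

Taking $\beta$ to be a small constant multiple of $1/T$ bounds this by $Ce^{-cr/T}$. Adding (15) and (17) proves (2). □

### B.4 Proof of Corollary 1

For the first statement, choose a constant $r$ that makes the first term of (2) at most $\zeta/2$, and let $n=d/r$ grow. For the second, take $r=n=\sqrt d$.

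For the third, every $t_\theta$ is exact and needs at most $T=2$ evaluations per step. Choose a constant $r$ that makes the first term of (2) at most $\gamma/100$. Take $n=\lfloor(\epsilon/m)/(Cr^3)\rfloor$, with $C$ as in Theorem 2(b). Dilating the space multiplies Fisher divergences and the convexity constant by the same factor, so any prescribed $m$ can be attained. Then B1–B3 hold for every target in $\mathcal P_0$, with $S,d=O(\epsilon/m)$.

If $N\le e^{cn/4}$, with $c$ as in (2), the second term of (2) is also at most $\gamma/100$ for large $n$. Hence $\mathbb E\gamma(t_\theta)=2\,\mathbb EQ_{12}\le\gamma/25$. By Markov's inequality, there is a target in $\mathcal P_0$ on which the learner reaches $\gamma(t_\theta)\ge\gamma/2$ with probability at most $0.08$. □
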